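# Jump Detection in Regression Surfaces under Arbitrarily Placed Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study jump detection in a two-dimensional regression function when all observations from an arbitrary region of area $\varepsilon$ may be false. For $n$ uniformly distributed design points and a jump curve of Hölder smoothness $\beta\in(1,2]$, the critical order of $\varepsilon$ is $1/\log n$. If $\varepsilon\log n\to0$, a rotational kernel detector keeps the minimax resolution $(\log n/n)^{\beta/(\beta+1)}$ in the central part of the image, outside a set of vanishing area. Conversely, a suitable region of area $\varepsilon$ worsens the worst-case resolution of every method, at every central location, by a factor of order at least $\exp(c\sqrt{\varepsilon\log n})$. The exact rate for fixed $\varepsilon$ remains open. We also show that replacing $\varepsilon n$ responses of a given sample disturbs our statistic only on an area $O(\varepsilon)$, however narrow the windows are, provided their area is a large multiple of $\log n/n$. In contrast, the difference of two bounded monotone M-kernel estimators with bandwidth ratio $q$ has, under a mild condition on the kernel, a breakdown point of order $1/\log 2q$.

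**Keywords:** edge detection, jump regression function, breakdown point, M-kernel estimation, minimax rate, Nikodym set.

**AMS Subject classification:** 62G35, 62G08, 62G20, 62H35, 42B25

## 1 Introduction

Weather fronts, borders of geological layers and edges in images are modelled as curves along which a regression surface jumps. The measuring devices are usually fixed, and they need not fail independently. A whole group of stations may report wrong values, whatever the position of the front. This paper asks how large such a faulty region may be.

Without faults, the best accuracy is known. For a random design and a curve of Hölder smoothness $\beta$, the minimax rate in the uniform norm is
$$\rho_n=(\log n/n)^{\beta/(\beta+1)}$$
(Korostelev and Tsybakov, 1993). Nearly optimal global methods that do not model the two grey value distributions are given by Syring and Martin (2020) and Kim and Ohn (2026). There the errors are still independent and identically distributed on each side of the curve. For adversarial outliers in smooth regression, see Du et al. (2018).

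Among local methods, Qiu (1997) rotates a pair of one-sided kernels around each point and maximizes the difference of the two estimates. Garlipp and Müller (2004) replace these by M-kernel estimates. They prove uniform consistency under additive noise, and their simulations indicate that 30% randomly placed outliers are tolerated. They require the ratio of the two bandwidths to have a finite positive limit.

That requirement excludes the rate $\rho_n$, which needs windows of width $\rho_n$ and length $\rho_n^{1/\beta}$. But narrow windows in all directions bring a new danger. Nikodym (1927) showed that a very small set can contain a line through each of very many points, except for the point itself. A faulty region of this kind spoils some window almost everywhere.

We show that this obstacle decides the problem. For a uniform random design and $1<\beta\le2$, faults of area $\varepsilon=o(1/\log n)$ leave the rate $\rho_n$ intact at almost all central locations (Theorem 1). If $\varepsilon\log n\to\infty$, one fixed faulty region destroys this rate at every central location and for every method, even if the region is known and there is no noise (Theorem 2). For fixed $\varepsilon$ the loss exceeds every power of $\log n$. These statements concern guarantees that hold for all curves through a given point.

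A second question is how much of the edge map of one given image the outliers can falsify. Here the answer depends on the method. For the difference of two monotone M-estimates the logarithm appears again (Theorem 4). It disappears if one compares the two objective functions instead of their zeros (Theorem 3).

Several ideas come from elsewhere.

- The faulty region is built from digit expansions, as in Keich (1999), and these are counted as in Rényi (1957). We use all distances from the base point in a single expansion, which gives the factor $\exp(c\sqrt{\varepsilon\log n})$.
- The upper bounds use the $L^2$ argument of Córdoba (1977). That cancellation across the window removes his logarithm is closely related to a deeper theorem of Lacey and Li (2006). We give an elementary proof of what we need.
- The passage from the continuum to a random design is in the spirit of the transference principle of Green and Tao (2008).
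- Our statistic is a local version of the kernel distance of Gretton et al. (2012). Distributions were already compared in boundary estimation by Carlstein and Krishnamoorthy (1992).

Section 2 contains the definitions, Section 3 the results, and Section 4 a comparison of the methods. All proofs are in the appendix.

## 2 Definitions and assumptions

Let $Q=[0,1]^2$ and $Q_0=[\frac14,\frac34]^2$, and let $|\cdot|$ denote area. Fix $\beta\in(1,2]$ and $\Lambda\ge1$. The class $\mathcal M_\beta$ consists of the functions
$$m(u)=\widetilde m(u)+C(u_1)1_A(u),\qquad A=\{u:u_2>\phi(u_1)\}.$$
Here $\widetilde m$ and $C$ have Lipschitz constant $\Lambda$, and $1/\Lambda\le C\le\Lambda$. The curve $\phi:[0,1]\to(0,1)$ satisfies $|\phi'|\le\Lambda$ and $|\phi'(s)-\phi'(t)|\le\Lambda|s-t|^{\beta-1}$. For $n\ge2$ we consider the following conditions on the sample.

**(B1)** The pairs $(X_i,Z_i)$, $1\le i\le n$, are i.i.d., and $X_i$ is uniform on $Q$.

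**(B2)** Given $X_i=u$, the response $Z_i$ equals $m(u)+\xi_i$ with probability $1-p$ and is drawn from a fixed distribution with probability $p<1$. Here $m\in\mathcal M_\beta$, and $\xi_i$ has a fixed distribution $F$.

No moments or symmetry are assumed. The case $p=0.3$ corresponds to the salt and pepper noise of Garlipp and Müller.

In addition there are *faults*. We observe $(X_i,Z_i')$, where $Z_i'=Z_i$ for $i$ outside a set $S$, and the remaining values are arbitrary. For a measurable *faulty region* $G\subset Q$ we have $S=\{i:X_i\in G\}$.

The *resolution* $r_n(x,G)$ at $x\in Q_0$ is the infimum of all $r>0$ for which the hypotheses
$$\phi(x_1)=x_2\qquad\text{and}\qquad|\phi(x_1)-x_2|\ge r$$
can be tested with both error probabilities at most $1/n$, for all $m\in\mathcal M_\beta$ and all reports from $G$. The test may use $G$ and the distributions in (B2). An estimator of $\phi(x_1)$ with error below $r/2$, except with probability $1/n$, yields such a test. So lower bounds on $r_n$ apply to all estimators, local or global.

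The kernels satisfy:

**(A1)** $K_2\ge0$ is Lipschitz on $\mathbb R^2$, vanishes outside $[-\frac12,\frac12]\times[0,1]$ and has integral 1. Moreover $K_1(u_1,u_2)=K_2(u_1,-u_2)$.

**(A2)** $|\{K_2=v\}|=0$ for every $v>0$.

Condition (A2) is used only in Theorem 4(ii). A *window* is a tuple $W=(x,\theta,h_1,h_2)$ with $x\in\mathbb R^2$, $|\theta|\le\pi/2$ and $0<h_2\le h_1$. Its bandwidth ratio is $q=h_1/h_2$. With $A_\theta$ the rotation by $\theta$, put
$$K_W^{(j)}(u)=\frac1{h_1h_2}K_j\big(\mathrm{diag}(h_1,h_2)^{-1}A_\theta(u-x)\big),$$
$$K_W=K_W^{(2)}+K_W^{(1)},\qquad L_W=K_W^{(2)}-K_W^{(1)}.$$
These functions vanish outside a rectangle $R_W$ with centre $x$ and sides $h_1$ and $2h_2$. For a score function $\psi$, the objective functions are
$$H_n^{(j)}(z;W)=\frac1n\sum_{i=1}^nK_W^{(j)}(X_i)\,\psi(Z_i'-z).$$
We consider two kinds of scores.

**(C1)** $\psi$ is absolutely continuous, $\|\psi\|_{L^2}=1$, $\psi'\in L^2$, and the Fourier transform $\widehat\psi$ is nonzero almost everywhere.

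**(C2)** $\psi$ is continuous, bounded, odd, nondecreasing and not identically zero.

The redescending score in the simulations of Garlipp and Müller satisfies (C1) after normalization. Huber's score satisfies (C2).

Under (C2), let $m_n^{(j)}(W)$ be any zero of $H_n^{(j)}(\cdot\,;W)$. For fixed bandwidths, the Rotational Difference M-Kernel Estimator (RDMKE) of the jump height is
$$\widetilde C_n(x)=\sup_\theta\big|m_n^{(2)}(W)-m_n^{(1)}(W)\big|.$$

Under (C1), let $\Psi(v)=\psi(v-\cdot)$, a unit vector of $L^2(\mathbb R)$. We define the *rotational score difference* and its fault-free population value by
$$T_n(W)=\big\|H_n^{(2)}(\cdot\,;W)-H_n^{(1)}(\cdot\,;W)\big\|_{L^2},\qquad T(W)=\big\|E\,L_W(X_1)\Psi(Z_1)\big\|_{L^2}.$$
For fixed bandwidths and a threshold $\lambda$, the detected edge set is
$$\widehat J_n=\{x\in Q_0:\sup_\theta T_n(W)>\lambda\}.$$

Finally, let $\log n/n\le a_n\le1/25$. Let $\mathcal W_n$ be the set of windows with $x\in Q_0$, $h_1\le1/5$ and $h_1h_2\ge a_n$, and let $\mathcal W_n(x)$ be those with centre $x$. Their rectangles lie in $Q$. Put
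$$\gamma_n=\sqrt{\log n/(na_n)}.$$
When the bandwidths are fixed, we take $a_n=h_1h_2$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on the kernel. Where (B2) is assumed, they may also depend on $\beta,\Lambda,F,p$ and $\psi$.

## 3 Breakdown results

**Theorem 1** *Assume (A1), (B1), (B2) and (C1). There are constants $\lambda>0$ and $c_1\ge5$ with the following property. Let*
$$c_1h_1^\beta\le h_2\le h_1\le1/c_1,\qquad nh_1h_2\ge c_1\log n.$$
*For every faulty region $G$ there is a set $E_G$ with $|E_G|\lesssim|G|\log2q$ such that, for each $m\in\mathcal M_\beta$, with probability at least $1-1/n$,*
$$x_2=\phi(x_1)\ \Longrightarrow\ x\in\widehat J_n\ \Longrightarrow\ |x_2-\phi(x_1)|\lesssim h_2$$
*holds for all $x\in Q_0\setminus E_G$ and all reports from $G$.*

The detector does not use $G$. For large $n$ we may take $h_1=(\log n/n)^{1/(\beta+1)}$ and $h_2=c_1\rho_n$. Then
$$r_n(x,G)\lesssim\rho_n\quad\text{outside a set of area }O(|G|\log n).\tag1$$
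The next theorem shows that no method can avoid the logarithm in (1).

**Theorem 2** *Assume (B1) and (B2). There are $c>0$ and $n_0$, depending only on $\beta$, such that for all $n\ge n_0$ and $\varepsilon\in[0,1]$ there is a faulty region $G$ with $|G|\le\varepsilon$ and*
$$r_n(x,G)\ge c\,\rho_n\exp\big(c\sqrt{\varepsilon\log n}\big)\qquad\text{for every }x\in Q_0.$$

For $\varepsilon=0$ this is the classical bound. If $\varepsilon\log n\to0$, then by (1) the optimal order survives outside a set of vanishing area, whatever the faulty region. If $\varepsilon\log n\to\infty$, it can be lost at all points of $Q_0$ at once.

The other two theorems concern one given sample. They need no model for the image, and $S$ may be chosen after the whole sample has been seen.

**Theorem 3** *Assume (A1), (B1) and (C1). There is a constant $c_2$, depending only on the kernel, such that the following holds with probability at least $1-1/n$. For every $\varepsilon\ge0$, every replacement of at most $\varepsilon n$ responses and every $\lambda\ge c_2\gamma_n$,*
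$$\Big|\Big\{x\in Q_0:\sup_{W\in\mathcal W_n(x)}|T_n(W)-T(W)|>\lambda\Big\}\Big|\le c_2\,\frac{\varepsilon}{\lambda^2}.$$

The supremum runs over all directions and both bandwidths. These may therefore be chosen from the data, separately at each point.

**Theorem 4** *Assume (A1), (B1) and (C2). Let $h_2\le h_1\le1/5$ and $nh_1h_2\ge c_3\log n$, with a sufficiently large constant $c_3$. With probability at least $1-1/n$ both of the following hold.*

*(i) For every $S$ there is a set $E_S$ with $|E_S|\lesssim n^{-1}\#S\,\log2q$ such that $\widetilde C_n$ is bounded on $Q_0\setminus E_S$, uniformly in the replaced values.*

*(ii) Under (A2) there is a set $S$ with $\#S\lesssim n/\log2q$ such that, for $Z_i'=iB$ $(i\in S)$ and $B\to\infty$, we have $\widetilde C_n(x)\to\infty$ for almost every $x\in Q_0$.*

Four lemmas carry the proofs. The first supplies the faulty regions.

**Lemma 1** *For all integers $J,M\ge1$ there is a Borel set $\Gamma\subset\mathbb R^2$, invariant under the shift by $(0,1)$, with two properties.*

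*(i) Every vertical section of $\Gamma$ has length at most $c_4J/M$ per period, where $c_4\ge1$ is an absolute constant.*

*(ii) Through every $x\in\mathbb R^2$ there is a line $y=f_x(t)$, depending measurably on $x$ and with slope in $[-50,50]$, such that*
$$\big\{(t,y):2^{-J}\le|t-x_1|\le1,\ |y-f_x(t)|\le e^{-10JM}\big\}\subset\Gamma.$$

The second lemma bounds the overlap of windows whose directions vary arbitrarily. The brackets denote the inner product of $L^2(\mathbb R^2)$.

**Lemma 2** *Assume (A1). Let $E\subset\mathbb R^2$ be bounded and measurable, and let $W(x)$ be a window with centre $x$, depending measurably on $x\in E$.*

*(i) $\displaystyle\int_E\int_E|\langle L_{W(x)},L_{W(y)}\rangle|\,dx\,dy\lesssim|E|$.*

*(ii) If all windows have the same bandwidths, then $\displaystyle\int_E\int_E\langle K_{W(x)},K_{W(y)}\rangle\,dx\,dy\lesssim|E|\log2q$.*

A window may be much thinner than the distance between neighbouring design points. The third lemma shows that an adversary who picks single points nevertheless gains little. Let $\mathcal G_n$ consist of the functions $K_W^{(1)},K_W^{(2)},K_W,L_W$ with $W\in\mathcal W_n$.

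**Lemma 3** *Assume (A1) and (B1). With probability at least $1-n^{-3}$,*
$$\int_E\Big\|\frac1n\sum_{i\in S}g_x(X_i)v_i\Big\|\,dx\ \lesssim\ \Big(\frac{\#S}n\int_E\int_E|\langle g_x,g_y\rangle|\,dx\,dy\Big)^{1/2}+\gamma_n|E|$$
*holds simultaneously for all measurable $E\subset Q_0$, all measurable families $(g_x)_{x\in E}$ in $\mathcal G_n$, all $S$, and all $v_i$ in the unit ball of a real Hilbert space.*

The last lemma describes the population contrast near a jump.

**Lemma 4** *Assume (A1), (B1), (B2) and (C1). There is a constant $\kappa>0$ such that, for $x\in Q_0$ and $h_1^\beta\le h_2\le h_1\le1/5$,*
$$\sup_\theta T(W)\ge\kappa-O(h_1+h_1^\beta/h_2)\quad\text{if }x_2=\phi(x_1),$$
$$\sup_\theta T(W)\lesssim h_1+\frac{h_2}{|x_2-\phi(x_1)|}\quad\text{otherwise.}$$

## 4 Comparisons and applications

Table 1 summarizes the results, for a fixed threshold $\lambda$.

| Requirement and method | Affected area | Tolerated fraction |
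|---|---|---|
| Rate $\rho_n$ for all curves, best method | $O(\varepsilon\log n)$ | order $1/\log n$ |
| One sample, RDMKE with ratio $q$ | $O(\varepsilon\log2q)$ | order $1/\log2q$ |
| One sample, $T_n$ with any ratio | $O(\varepsilon)$ | a positive constant |

Table 1: Effect of a fraction $\varepsilon$ of arbitrarily placed outliers.

**The bandwidth ratio.** In the setting of Theorem 4, the RDMKE withstands a positive fraction of outliers on most of $Q_0$ exactly when $q$ stays bounded. Thus the condition of Garlipp and Müller on the bandwidths is what makes the estimator robust against arbitrary placement. It also forces $h_2\gtrsim\sqrt{\log n/n}$.

The score difference needs no such restriction. Take the bandwidths used for (1), with $c_1$ large enough. Theorem 3 and Lemma 4 then confine $\widehat J_n$ to a band of width $O(\rho_n)$ around the curve and a set of area $O(\varepsilon)$. This does not contradict Theorem 2, where the curve that is hard to locate changes with $x$.

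**Randomly placed outliers.** For $G=\emptyset$ the set $E_G$ constructed below is empty. So $\widehat J_n$ locates the curve in $Q_0$ uniformly at the minimax rate, for every $p<1$ and every error distribution.

**Fixed designs.** Let $f$ be square integrable on $\mathbb R^2$, with values in a Hilbert space. Lemma 2(i) and the Cauchy–Schwarz inequality give
$$\Big|\Big\{x:\sup_{\theta,\,h_2\le h_1}\Big\|\int L_Wf\Big\|>\lambda\Big\}\Big|\lesssim\lambda^{-2}\int\|f\|^2.$$
Now form $T_n$ with Gasser–Müller weights for a partition $(\Delta_i)$, and take $f=\sum_{i\in S}(\Psi(Z_i')-\Psi(Z_i))1_{\Delta_i}$. The outliers change the statistic by more than $\lambda$ only on an area $O(\lambda^{-2}\sum_{i\in S}|\Delta_i|)$. This holds for every design.

**What remains open.** Let $0<|G|\le\varepsilon\le\tau$. In Theorem 1 take $nh_1h_2=c_1\log n$, and let $q$ be the smaller of $e^{\tau/\varepsilon}$ and the ratio used for (1). This gives
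$$r_n(x,G)\lesssim\rho_n+e^{-\tau/(2\varepsilon)}\sqrt{\log n/n}$$
outside an area $O(\tau)$. For fixed $\varepsilon$ there is a gap between this bound and Theorem 2, and we do not know the exact rate. We also do not treat $\beta>2$ or the estimation of the jump height under faults.

## Appendix: Proofs

The window statistics that we maximize to define exceptional sets are continuous in the window. A window at which one of them exceeds a given level can therefore be chosen measurably in $x$, using a countable dense set of parameters $(\theta,h_1,h_2)$. We do this without further comment.

**Lemma 5** *Assume (A1) and (B1).*

*(i) Let $R$ be a rectangle and $\Sigma$ a strip of half-width $w$ whose middle line has distance $d$ from the centre of $R$. Then $|R\cap\Sigma|\le24(w/d)|R|$.*

*(ii) Every $g\in\mathcal G_n$ satisfies $|g|\lesssim1/a_n$ and $\int g^2\lesssim1/a_n$. There is a subset $\mathcal N\subset\mathcal G_n$ with $n^{O(1)}$ elements that is $1/n$-dense in the uniform norm.*

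*(iii) Let $(X_i,Y_i)$ be i.i.d., with $Y_i$ in the unit ball of a separable Hilbert space. With probability at least $1-n^{-3}$,*
$$\sup_{g\in\mathcal G_n}\Big\|\frac1n\sum_ig(X_i)Y_i-E\,g(X_1)Y_1\Big\|\lesssim\gamma_n.$$

**Proof** (i) We may assume $d>2w$ and $R\cap\Sigma\ne\emptyset$. Let $v$ be the vector from the centre of $R$ to a point of $R\cap\Sigma$. Its component normal to the strip has length $s\ge d/2$. The translates of $R\cap\Sigma$ by $(3wk/s)v$, for integers $0\le k\le s/(3w)$, are disjoint. They lie in the concentric double of $R$, and there are at least $d/(6w)$ of them.

(ii) The two bounds follow from (A1). On $\mathcal W_n$ we have $h_2\ge1/n$, so the kernels depend on the five bounded parameters of $W$ with Lipschitz constant $n^{O(1)}$.

(iii) We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centred $\eta_i$ with $\|\eta_i\|\le b$ and $\sum E\|\eta_i\|^2\le v$, it states
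$$P\Big(\Big\|\sum\eta_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
Here $b\lesssim1/a_n$ and $v\lesssim n/a_n$. Take $t$ a large multiple of $n\gamma_n$, use $1/n\lesssim\gamma_n\le1$, and sum over $\mathcal N$. $\square$

**Proof of Lemma 1** *The lines.* Put $N=2JM$ and $\ell_j=2^{-j}$ for $0\le j<J$. Divide $1,\dots,N$ into $2J$ consecutive blocks of length $M$. Blocks $2j+1$ and $2j+2$ have *level* $j$, and *signs* $\sigma=1$ and $\sigma=-1$ respectively.

Given $x$, let $I_j=[\tau_j,\tau_j+\ell_j/8)$ be the interval with $\tau_j\in(\ell_j/8)\mathbb Z$ that contains $x_1$. These intervals are nested. If $k$ is the $i$-th index of the block with level $j$ and sign $\sigma$, put
$$z_k=\tau_j+\sigma\ell_j\Big(\frac14+\frac{2i}M\Big),\qquad f_k(t)=100^{-k}\sigma(z_k-t),$$
and let $f_0=1$. For $k$ of level $j$ and $t\in I_j$ we have
$$\frac{\ell_j}8\le100^kf_k(t)\le3\ell_j,\qquad b_k(t):=\frac{f_{k-1}(t)}{f_k(t)}\in[4,4800].\tag2$$

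Expand $x_2$ greedily. That is, choose integers $d_0,\dots,d_N$ successively so that
$$R_k:=x_2-\sum_{l\le k}d_lf_l(x_1)\in[0,f_k(x_1)).$$
Then $0\le d_k\le4800$ for $k\ge1$. The line $f_x=\sum_{k\le N}d_kf_k+R_N$ passes through $x$ and depends measurably on $x$. Its slope is at most $4800/99<50$ in absolute value.

*Counting digit strings.* Fix an interval $I_j$ and an index $k$ of level $j$. The functions $f_0,\dots,f_k$ are the same for all $x$ with $x_1\in I_j$. We claim that these $x$ produce only
$$O(100^k/\ell_j)\tag3$$
different strings $(d_1,\dots,d_{k-1})$.

Let $\bar b_l=\sup_{I_j}b_l$. Since $R_l<f_l(x_1)$, every such string satisfies
$$\sum_{l<i<k}\frac{d_i}{\bar b_{l+1}\cdots\bar b_i}\le\sum_{l<i<k}\frac{d_if_i(x_1)}{f_l(x_1)}<1\qquad(0\le l<k).$$
It is therefore the greedy digit string of a number in $[0,1)$ for the fixed bases $\bar b_1,\bar b_2,\dots$.

The numbers that share their first $l-1$ digits in these bases form an interval. The next digit cuts an interval of length $s$ into at most $s\,\bar b_1\cdots\bar b_l+1$ pieces. So the total number of intervals grows by at most $\bar b_1\cdots\bar b_l$ in step $l$. Since $\bar b_l\ge4$, there are at most $2\bar b_1\cdots\bar b_{k-1}$ strings.

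It remains to estimate this product. On $I_j$ we have
$$(\log b_l)'(t)=\frac1{t-z_{l-1}}-\frac1{t-z_l},$$
where the first term is absent for $l=1$. Let $l$ have level $i\le j$. By (2), the derivative is at most $16/\ell_i$ in absolute value. Unless $l$ is the first index of its block, it is even at most $128/(M\ell_i)$.

The interval $I_j$ has length $\ell_j/8$. Hence the oscillations of the functions $\log b_l$ on $I_j$ sum to at most $\sum_{i\le j}36\ell_j/\ell_i\le72$. This gives
$$\bar b_1\cdots\bar b_{k-1}\le\frac{e^{72}}{f_{k-1}(\tau_j)}\le\frac{8e^{72}100^k}{\ell_j},$$
which proves (3).

*The set.* Let $c_*$ be a large absolute constant. Let $\Gamma$ be the union of the parallelograms
$$\Big\{(t,y):|t-z_k|\le\frac{2\ell_j}M,\ \Big|y-\sum_{l<k}d_lf_l(t)\Big|\le\frac{c_*100^{-k}\ell_j}M\Big\}$$
over all levels $j$, all intervals $I_j$, all $k$ of level $j$, all strings counted in (3), and all $d_0\in\mathbb Z$.

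By (3), one pair $(I_j,k)$ contributes length $O(1/M)$ per period to a vertical section. For given $t$ and $j$, only a bounded number of pairs contribute. Indeed $|t-\tau_j|<5\ell_j$ is necessary, and each block has at most three indices with $|t-z_k|\le2\ell_j/M$. This proves (i).

For (ii), let $2^{-J}\le|t-x_1|\le1$. Choose $j$ with $\ell_j/2\le|t-x_1|\le\ell_j$, and let $\sigma$ be the sign of $t-x_1$. Then $s:=\sigma(t-\tau_j)/\ell_j$ lies in $[\frac38,\frac98]$. In the block with level $j$ and sign $\sigma$, let $k$ be the index in position $\lceil(s-\frac14)M/2\rceil$. Then $|t-z_k|\le2\ell_j/M$, and every index $l$ after this block satisfies $l-k\ge M/2$.

For those later indices, (2) gives $|t-z_l|\le4\ell_j$. Within the block, consecutive points $z_l$ are $2\ell_j/M$ apart. Consequently
$$|t-z_l|\le8\ell_j(l-k+1)/M\qquad(k\le l\le N),$$
and so $\sum_{l\ge k}d_l|f_l(t)|\lesssim100^{-k}\ell_j/M$. Moreover $N-k\ge M/2-1$, so
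$$R_N+e^{-10JM}\le4\cdot100^{-N}\ell_j\lesssim100^{-k}\ell_j/M.$$
For $c_*$ large enough, every $(t,y)$ with $|y-f_x(t)|\le e^{-10JM}$ thus lies in one of the parallelograms. $\square$

**Proof of Lemma 2** By symmetry it suffices to integrate over pairs in which $W'=W(y)$ is not longer than $W=W(x)$, that is, $h_1'\le h_1$. Choose coordinates with $x=0$ and $R_W=[-h_1/2,h_1/2]\times[-h_2,h_2]$, and put $d=|y_2|$. The inner products vanish unless the rectangles meet, and then $\|y\|\le3h_1$.

By Lemma 5(i),
$$\langle K_W,K_{W'}\rangle\lesssim\frac{|R_W\cap R_{W'}|}{h_1h_2|R_{W'}|}\lesssim\frac1{h_1h_2}\min\Big(1,\frac{h_2}d\Big).\tag4$$
The integral of this bound over $\|y\|\le3h_1$ is $O(\log2q)$. This proves (ii).

For (i) we gain a second factor $h_2/d$ when $d>2h_2$. Put
$$B(u)=\int_{-\infty}^{u_2}L_W(u_1,s)\,ds.$$
Since $L_W$ is odd in $u_2$, the Lipschitz function $B$ vanishes outside $R_W$. Moreover $|B|\lesssim1/h_1$ and $|\partial_1B|\lesssim1/h_1^2$.

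Choose $z\in R_W\cap R_{W'}$ and put $v=z-y$. Then $|v_2|\ge d/2$ and $|v_1|\le2h_1$. Because $v$ joins the centre of $R_{W'}$ to a point of $R_{W'}$, the derivative $\partial_v=v\cdot\nabla$ satisfies $|\partial_vL_{W'}|\lesssim1/|R_{W'}|$.

Now $v_2L_W=\partial_vB-v_1\partial_1B$. Integration by parts and Lemma 5(i) yield
$$|v_2|\,|\langle L_W,L_{W'}\rangle|\le\int|B|\,|\partial_vL_{W'}|+|v_1|\int|\partial_1B|\,|L_{W'}|\lesssim\frac{|R_W\cap R_{W'}|}{h_1|R_{W'}|}\lesssim\frac{h_2}{h_1d}.$$
Using (4) for $d\le2h_2$, we obtain
$$|\langle L_W,L_{W'}\rangle|\lesssim\frac1{h_1h_2}\min\Big(1,\frac{h_2^2}{d^2}\Big).$$
This bound depends on $W'$ only through $y$, and its integral over $\|y\|\le3h_1$ is $O(1)$. $\square$

**Proof of Lemma 3** Let $P_n$ be the empirical measure of the design and $P$ the uniform distribution on $Q$. For $t\ge0$ put $\Phi_t(v)=(|v|-t)_+$. Let $\mathcal C$ be the absolutely convex hull of $\mathcal N$, and let
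$$U_t=\sup_{g\in\mathcal C}|(P_n-P)\Phi_t(g)|.$$

Let $\sigma_i$ be independent random signs. We use two results from Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12), both valid inside the expectation of any convex increasing function. First, the supremum of a centred empirical process is at most twice that of the process with random signs. Second, removing a 1-Lipschitz map that vanishes at zero from the latter process costs another factor 2.

A linear functional attains its maximum over $\mathcal C$ on $\pm\mathcal N$. Hence, for $0<s\le na_n$,
$$Ee^{sU_t}\le E\exp\Big(4s\max_{g\in\mathcal N}\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|\Big)\le2\,\#\mathcal N\,\exp\Big(O\Big(\frac{s^2}{na_n}\Big)\Big).$$
The last step uses Lemma 5(ii) and $\cosh v\le1+O(v^2)$ for bounded $v$.

Take $s=na_n\gamma_n$ and apply Markov's inequality. Then take a union bound over the multiples $t$ of $1/n$ up to $O(n)$; for larger $t$ we have $U_t=0$. Since $\Phi_t$ is 1-Lipschitz in $t$, we obtain $\sup_tU_t\lesssim\gamma_n$ with probability at least $1-n^{-3}$. We work on this event.

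Let $g=\int_Eb(x)g_x\,dx$ with a bounded measurable $b$. Approximate each $g_x$ from $\mathcal N$, use homogeneity, and note that $\Phi_t(v)\le v^2/t$. For all $t>0$ this gives
$$\frac1n\sum_{i\in S}|g(X_i)|\le\frac{\#S}n\,t+P_n\Phi_t(g)\le\frac{\#S}n\,t+\frac1t\int g^2+O(\gamma_n)\int_E|b|.\tag5$$

To pass to vectors, we may assume that the Hilbert space has finite dimension. Choose unit vectors $e(x)$ in the direction of $\sum_{i\in S}g_x(X_i)v_i$, and put $V(u)=\int_Eg_x(u)e(x)\,dx$. The left side in the lemma is at most $n^{-1}\sum_{i\in S}\|V(X_i)\|$. Also
$$\int\|V\|^2\le\int_E\int_E|\langle g_x,g_y\rangle|\,dx\,dy.$$

Let $\zeta$ be a centred Gaussian vector with covariance $\frac\pi2I$, so that $E|\langle v,\zeta\rangle|=\|v\|$. Apply (5) with $b(x)=\langle e(x),\zeta\rangle$ and average over $\zeta$:
$$\frac1n\sum_{i\in S}\|V(X_i)\|\le\frac{\#S}n\,t+\frac\pi{2t}\int\|V\|^2+O(\gamma_n)|E|.$$
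Minimizing over $t$ finishes the proof. $\square$

**Proof of Lemma 4** Put $w(a)=E\Psi(a+\xi_1)$. This map is Lipschitz, because $\psi'\in L^2$. By Plancherel's theorem,
$$\|w(a+s)-w(a)\|^2=\frac1{2\pi}\int|\widehat\psi(\omega)|^2|\widehat F(\omega)|^2|e^{is\omega}-1|^2\,d\omega.$$
The right side does not depend on $a$ and is continuous in $s$. It is positive for $s\ne0$, since $\widehat F\ne0$ near the origin. So $\kappa(s):=(1-p)\|w(s)-w(0)\|$ lies between some $\kappa>0$ and 2 for $s\in[1/\Lambda,\Lambda]$.

The contribution of the random outliers cancels, because $\int L_W=0$. On $R_W$ we have $m(u)=\widetilde m(x)+C(x_1)1_A(u)+O(h_1)$. Therefore
$$T(W)=\kappa(C(x_1))\Big|\int_AL_W\Big|+O(h_1).$$
Over the horizontal extent of $R_W$, the curve stays within $O(h_1^\beta)$ of its tangent at $x_1$.

If $x$ lies on the curve, align the window with the tangent. This gives $|\int_AL_W|\ge1-O(h_1^\beta/h_2)$, which is the first claim.

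For any $x$ and $\theta$, let $u^*$ be the reflection of $u$ in the line separating the two halves of the window. Then
$$\int_AL_W=\int K_W^{(2)}(u)\big(1_A(u)-1_A(u^*)\big)\,du.$$
On $R_W$ we have $\|u-u^*\|\le2h_2$. So the integrand vanishes outside a strip of half-width $O(h_2)$ around the tangent. The distance from $x$ to the tangent is at least $|x_2-\phi(x_1)|/\sqrt{1+\Lambda^2}$, and Lemma 5(i) gives the second claim. $\square$

**Proof of Theorem 1** Let $\lambda=\kappa/4$ and
$$E_G=\Big\{x\in Q_0:\sup_\theta\int_GK_W>\lambda/8\Big\}.$$
For each $x\in E_G$ choose a window $W(x)$ that exceeds this level. By the Cauchy–Schwarz inequality and Lemma 2(ii),
$$\frac\lambda8|E_G|\le\int_G\int_{E_G}K_{W(x)}(u)\,dx\,du\lesssim\big(|G|\,|E_G|\log2q\big)^{1/2}.$$
Thus $|E_G|\lesssim|G|\log2q$.

Apply Lemma 5(iii) with $Y_i=\Psi(Z_i)$ and with $Y_i=1_G(X_i)$. With probability at least $1-1/n$, for all windows in $\mathcal W_n$ and all reports,
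$$|T_n(W)-T(W)|\le\frac2n\sum_iK_W(X_i)1_G(X_i)+O(\gamma_n)\le2\int_GK_W+O(\gamma_n).$$
Since $\gamma_n\le c_1^{-1/2}$, the right side is at most $\lambda/2$ for $x\notin E_G$ if $c_1$ is large.

For large $c_1$, Lemma 4 gives $\sup_\theta T(W)\ge2\lambda$ on the curve. It also gives $\sup_\theta T(W)\le\lambda/2$ when $|x_2-\phi(x_1)|$ exceeds a sufficiently large multiple of $h_2$. Both implications follow. $\square$

**Proof of Theorem 2** Put $J=\lfloor c_5\sqrt{\varepsilon\log n}\rfloor$, with $c_5>0$ to be chosen, and
$$h=(2^J\log n/n)^{1/(\beta+1)},\qquad r=c_6h^\beta.$$
Here $c_6\le1/8$ is a small constant. Uniformly in $\varepsilon$ we have $h=n^{-1/(\beta+1)+o(1)}$.

Suppose first that $J\ge1$, and let $M=\lceil2c_4J/\varepsilon\rceil$. Then $JM\le3c_4c_5^2\log n$. Choose $c_5$ so small that
$$e^{-10JM}\ge n^{-(\beta-1)/(2\beta+2)}.$$
For large $n$ it follows that $r\le e^{-10JM}h/400$.

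Let $G$ be the intersection of $Q$ with the image of $\Gamma$ under $(t,y)\mapsto(ht,hy/400)$. By Lemma 1(i), $|G|\le2c_4J/M\le\varepsilon$. By Lemma 1(ii), through every $x\in Q_0$ there is a line $\phi_0$ with slope in $[-\frac18,\frac18]$ such that
$$\{u\in Q:2^{-J}h\le|u_1-x_1|\le h,\ |u_2-\phi_0(u_1)|\le r\}\subset G.\tag6$$
If $J=0$, take $G=\emptyset$ and let $\phi_0$ be the horizontal line through $x$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $[-1,1]$. Put
$$\phi_1(t)=\phi_0(t)+r\chi\big((t-x_1)/h\big).$$
For small $c_6$ and large $n$, both curves, with $\widetilde m=0$ and $C=1$, define members of $\mathcal M_\beta$. They satisfy $\phi_0(x_1)=x_2$ and $\phi_1(x_1)=x_2+r$.

By (6), the two surfaces differ outside $G$ only on a set $V$ with
$$|V|\le2^{1-J}hr\le\frac{\log n}{4n}.$$
Let all stations in $G$ report 0. Generate the two samples from the same design, the same errors and the same random outliers. They coincide whenever no design point falls into $V$, and this has probability $(1-|V|)^n\ge n^{-1/2}$.

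The two error probabilities of any test therefore sum to at least $n^{-1/2}>2/n$. Hence
$$r_n(x,G)\ge r=c_6\rho_n2^{J\beta/(\beta+1)},$$
which is the assertion. $\square$

**Proof of Theorem 3** We work on the event of Lemma 3 and that of Lemma 5(iii) with $Y_i=\Psi(Z_i)$. Let $E$ be the set in the theorem. For $x\in E$ choose $W(x)\in\mathcal W_n(x)$ with $|T_n(W(x))-T(W(x))|>\lambda$. Then
$$\lambda<O(\gamma_n)+\Big\|\frac1n\sum_{i\in S}L_{W(x)}(X_i)\big(\Psi(Z_i')-\Psi(Z_i)\big)\Big\|.$$
The differences $\Psi(Z_i')-\Psi(Z_i)$ have norm at most 2. Integrating over $E$ and using Lemmas 3 and 2(i), we get
$$\lambda|E|\lesssim\sqrt{\varepsilon|E|}+\gamma_n|E|.$$
For $\lambda\ge c_2\gamma_n$ with $c_2$ large, the last term is absorbed by the left side. $\square$

**Proof of Theorem 4** Call $n^{-1}K_W^{(j)}(X_i)$ the weight of observation $i$ in half $j$. By Lemma 5(iii) with $Y_i=1$, and for large $c_3$, every half has total weight at least $3/4$, except with probability $n^{-3}$.

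(i) Let
$$E_S=\Big\{x\in Q_0:\sup_\theta\frac1n\sum_{i\in S}K_W(X_i)>\frac14\Big\}.$$
Lemmas 3 and 2(ii) give
$$|E_S|\lesssim\big(n^{-1}\#S\,|E_S|\log2q\big)^{1/2}+\gamma_n|E_S|,$$
and hence the stated bound on the area.

Outside $E_S$, each half has outlier weight at most $1/4$ and clean weight at least $1/2$. Choose $z_0$ with $\psi(z_0)>\psi(\infty)/2$. Then $H_n^{(j)}$ has no zero with $|z|\ge z_0+\max_i|Z_i|$, whatever the replaced values are.

(ii) Fix $J$ with $12\cdot2^{-J}\sup K_2\le1/8$, and let $M=\lfloor\log(q/36)/(10J)\rfloor$. If $M<1$, then $q$ is bounded, and we take $G=Q$ and $\theta=0$.

Otherwise let $G$ be the intersection of $Q$ with the image of $\Gamma$ under $(t,y)\mapsto(2h_1t,h_1y/25)$. For $x\in Q_0$, align the window $W(x)$ with the line through $x$ given by Lemma 1. This line has slope in $[-1,1]$, and $\sqrt2h_2\le e^{-10JM}h_1/25$. So $R_{W(x)}\setminus G$ lies in the strip $|u_1-x_1|\le2^{1-J}h_1$, and its area is at most $12\cdot2^{-J}h_1h_2$.

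In both cases
$$|G|\lesssim\frac1{\log2q},\qquad\int_{Q\setminus G}K_{W(x)}^{(j)}\le\frac18.$$
Put $S=\{i:X_i\in G\}$. Hoeffding's inequality and $q\le n$ give $\#S\lesssim n/\log2q$, except with probability $n^{-3}$. By Lemma 5(iii) with $Y_i=1_{Q\setminus G}(X_i)$, both halves of every $W(x)$ have clean weight at most $1/4$, again except with probability $n^{-3}$. Their outlier weight is then at least $1/2$. The four exceptional events in this proof have total probability at most $1/n$.

For fixed $x$, the weights in a half are independent and, by (A2), have no atom except at zero. By Fubini's theorem, almost surely the following holds for almost every $x$: in neither half can signs be attached to the positive weights so that they sum to zero. Fix such an $x$ and one half.

We claim that, for large $B$, every zero of the objective function lies within $B/4$ of some $iB$, where $i\in S$ has positive weight. Otherwise there are zeros $z_B$ violating this along a sequence $B\to\infty$. After passing to a subsequence, one of two cases occurs.

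- We have $z_B\le B/2$ throughout. Then all outlier scores tend to $\psi(\infty)$, and the lower limit of the objective function at $z_B$ is at least $\psi(\infty)/4>0$.
- We have $z_B>B/2$ throughout. Along a further subsequence, every score with positive weight tends to $\psi(\infty)$ or to $-\psi(\infty)$. The limit of the objective function is then nonzero, by the choice of $x$.

Both cases are impossible, so the claim holds. No observation has positive weight in both halves. The two estimates are therefore within $B/4$ of different multiples of $B$, and $\widetilde C_n(x)\ge B/2$ for all large $B$. $\square$
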